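# A Sharp Smoothness Condition for Regularization in Linear Programming

Claude

*Autonomous unpublished manuscript*

We consider linear programming problems whose data are polynomials in finitely many parameters. We ask when such a family can be replaced by one that has the same optimal value and is stable under arbitrary small perturbations of its data. On a compact box of parameters, we prove that this is possible whenever the problems are solvable, and the optimal value has a Lipschitz continuous gradient, on a neighborhood of the box. The number of parameters is arbitrary, and the new data can be taken affine in them. The smoothness hypothesis is sharp: for every $\alpha<1$ there is a two-parameter family whose value has a locally $\alpha$-Hölder gradient but which has no stable replacement of any size.

---

THE SUBJECT of this paper is the dual pair

$$\min\ \langle c(t),x\rangle,\qquad A(t)x-b(t)\in Q^*,\quad x\in P, \tag{$P_t$}$$

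$$\max\ \langle u,b(t)\rangle,\qquad c(t)-uA(t)\in P^*,\quad u\in Q. \tag{$D_t$}$$

Here $P$ and $Q$ are fixed polyhedral convex cones, the asterisk marks the dual cone, and the entries of $A,b,c$ are real polynomials in $t\in\mathbb R^d$. We call such a pair a *family*. It is *regular* at $t$ if $b\in\operatorname{int}\{A(P)-Q^*\}$ and $c\in\operatorname{int}\{(Q)A+P^*\}$ there.

Extending work of Williams [18], Robinson [13, Theorem 1] proved that regularity is equivalent to each of two properties: both optimal sets are nonempty and bounded; and both problems remain solvable under all small changes in $A,b,c$. The perturbed solutions then lie within a constant multiple of the perturbation from the original optimal sets.

Robinson ends by observing that some singularities are artificial, being caused only by the way a problem is written, and he shows how certain of them can be removed from a single problem. For a family, one reformulation must serve for all parameter values. Call a function on a compact box $T$ *regularizable* if it is the optimal value of some family, with any number of variables and constraints, that is regular at every point of $T$. We ask only that the value be preserved, since an unbounded optimal set cannot be.

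Our question is this: *if the optimal value of a family is smooth, must its singularities be artificial?* The answer depends on the degree of smoothness. A Lipschitz gradient on a neighborhood of $T$ suffices for every $d$ (Theorem 1). A Hölder gradient does not suffice, whatever its exponent below one, even for $d=2$ (Theorem 2).

The closest earlier result is due to Ashkenazi-Golan, Solan, and Zseleva [1]. They showed that the values of matrix games with polynomial entries in one variable are exactly the continuous piecewise rational functions. With Lemma 1 below, this shows that continuity suffices when $d=1$. A related problem, in which only pure strategies are allowed, is the Pierce–Birkhoff problem of writing a continuous piecewise polynomial as a max–min of polynomials. That is possible in two variables (Mahé [11]) but not in general (Lai, Lim, and Ren [9]).

Several ideas in the proof come from algebra. The functions we call balanced form what is known as a dominion, or strict closure. Its description by linear systems goes back to Isbell, Mazet, and Silver [16], and the quotient rule we use for it is Arf's (see Lipman [10]). Testing a Lipschitz condition on pairs of embeddings is the idea of Pham and Teissier [12]. Lemma 4 is a division theorem in the spirit of Briançon and Skoda [4], but its exponent does not grow with the dimension.

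## 1. PRINCIPAL RESULTS

We need six lemmas. The first two reduce regularization to the construction of linear equations with bounded primal and dual solutions. The other four construct those equations.

Let $\mathcal G$ be the class of functions $t\mapsto\operatorname{val}M(t)$, where $M$ is a matrix with affine entries and val is its value in mixed strategies. For compact $S$, let $\mathcal G(S)$ consist of their restrictions to $S$.

**Lemma 1.** (a) *$\mathcal G$ is closed under linear combinations, maxima, and composition.*

(b) *$\mathcal G(S)$ is closed under products and under division by members without zeros. A function on $S$ that agrees near each point with a member of $\mathcal G$ belongs to $\mathcal G(S)$.*

(c) *If a family has uniformly bounded optimal pairs $(x(t),u(t))$ on $S$, its value belongs to $\mathcal G(S)$. Conversely, each member of $\mathcal G$ is the value of an everywhere regular family with affine data.*

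*Proof.* Sums are obtained by playing two games simultaneously, and a change of sign by passing to $-M^T$. If the entries of a matrix are values of games, its value is that of the two-stage game in which the selected entry is then played. This gives (a).

For $a,b\ge0$ we have $\operatorname{val}\operatorname{diag}(a,b)=ab/(a+b)$, read as zero if $a=b=0$. Hence
$$s^2=|s|-\operatorname{val}\operatorname{diag}(|s|,1-|s|)\quad(|s|\le1),\qquad 1/s=1-\operatorname{val}\operatorname{diag}(1,s-1)\quad(s\ge1).$$
Scaling and polarization give products and quotients. The last part of (b) follows by using a finite partition of unity made from piecewise affine functions.

For (c), intersect $P$ and $Q$ with cubes containing the optimal pairs. The Lagrangian still has the same saddle value, and its values at pairs of vertices form a matrix game with polynomial entries. Now apply (a) and (b). Conversely, the problem of minimizing $\lambda$ subject to $M(t)x\le\lambda\mathbf 1$, $\sum x_j=1$, $x\ge0$ has nonempty bounded primal and dual optimal sets. It is therefore regular. ∎

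A *system* consists of a matrix $A$, a column $b$, a row $c$, and a scalar $\gamma$, all depending on $t$. It *represents $f$ at $t$ with bound $N$* if there are $x,u$, with coordinates at most $N$ in modulus, such that at $t$
$$Ax=b,\qquad uA=c,\qquad f=\gamma+cx. \tag{1}$$
In that case $f(t)$ equals the saddle value of $\gamma+cx+u(b-Ax)$ on the cubes of radius $N$. This saddle value is a continuous function of the data.

The next proof uses Hironaka's theorem in the following form [7, Theorem 3.69, with marking 1]. Let $J$ be a nonzero ideal on a smooth irreducible real variety, and let $E$ be a simple normal crossing divisor. Then finitely many steps of the following kind turn $J$ into the unit ideal. One blows up a smooth center that lies in the zero set of $J$ and has simple normal crossings with $E$, divides the pullback of $J$ by the ideal of the exceptional divisor, and adds that divisor to the transform of $E$.

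**Lemma 2.** *Let $f$ be continuous on a compact box $T$. Suppose there are finitely many polynomial systems and a number $N$ such that, at each point of $T$, one of the systems represents $f$ with bound $N$. Then $f\in\mathcal G(T)$.*

*Proof.* We prove a more general local statement. Let $p$ be a real point of a smooth variety embedded in some $\mathbb R^n$. Let the systems $(A_k,b_k,c_k,\gamma_k)$ consist of rational functions defined at $p$. Let the domain be a corner $C=\{e_i\ge0\text{ for all }i\}$, where the $e_i$ are local equations of some components of a simple normal crossing divisor $E$. We claim that $f$ agrees on $C$, near $p$, with a member of $\mathcal G$. Lemma 1(b) will then finish the proof.

We use induction on the number of systems plus their total number of rows. Let $J$ be generated by the entries of all $A_k,b_k,c_k$ and by the $\gamma_k-\gamma_1$.

Suppose first that $J$ does not vanish at $p$. If some $A_k(p)\ne0$, pivot on an entry that is nonzero at $p$. This removes a row and preserves (1) and the bound for the remaining variables. Otherwise, for some $k$, we have $b_k(p)\neq0$, $c_k(p)\ne0$, or $\gamma_k(p)\ne f(p)$. By (1) and boundedness, that system is not used near $p$ and can be dropped. In both cases the induction applies.

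If $J=0$, then $f=\gamma_1$. In the remaining case we use a second induction, on the length of a Hironaka sequence for $(J,E)$. We may assume that its first center contains $p$. Choose local coordinates in which the center is $w_1=\dots=w_m=0$ and each $e_i$ is a coordinate.

Fix $l$ and a sign $\epsilon$, omitting $\epsilon=-1$ if $w_l$ is one of the $e_i$. Put $y=\epsilon w_l$ and $z_j=w_j/y$ for $j\ne l$. In this chart of the blow-up, the closure $C'$ of the part of $C$ where $y>0$ is again a corner of the required kind. For $y>0$, the function $f'=(f-\gamma_1)/y$ is represented with bound $N$ by the systems
$$(A_k/y,\ b_k/y,\ c_k/y,\ (\gamma_k-\gamma_1)/y).$$
These systems have no poles in the chart, and their ideal is the transform of $J$.

In particular, $f'$ is a continuous selection from finitely many saddle values, each continuous on the chart. Every point of $C'$ has arbitrarily small neighborhoods whose intersections with $C'\cap\{y>0\}$ are connected. The cluster set of $f'$ at such a point is thus both connected and finite. So $f'$ extends continuously to $C'$, and the representations persist by compactness.

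By the second induction and Lemma 1(b), $f'$ agrees with some $\operatorname{val}M(t,z)$ near the compact set of points of $C'$ over $p$ with all $|z_j|\le2$. Since $M$ is affine, the entries of $yM(t,z)$ are linear in $y$, $yt$, and the $w_j$. The value $g_{l,\epsilon}$ of this matrix therefore agrees near $p$ with a member of $\mathcal G$.

Put $\nu=\max|w_j|$. Near $p$ in $C$ we have $g_{l,\epsilon}=f-\gamma_1$ wherever $\epsilon w_l\ge\nu/2$. Also $|g_{l,\epsilon}|\le L\nu$ and $|f-\gamma_1|\le L\nu$ for some $L$. Consequently
$$f=\gamma_1+\max_{l,\epsilon}\{g_{l,\epsilon}-4L(\nu-\epsilon w_l)\},$$
and the claim follows from Lemma 1. ∎

For the next two lemmas, let $\mathbb R\subset K\subset F$ be fields. Let $v$ be a real-valued additive valuation on $F$, trivial on $\mathbb R$ and nontrivial on $K$. The value of a vector is the least value of its coordinates.

In a tensor square we write $\Delta a=a\otimes1-1\otimes a$, and $\mu$ denotes multiplication. Let $\mathfrak j$ be the kernel of $\mu$ on $F\otimes_KF$. Recall that $\mathfrak j/\mathfrak j^2$ is the space of differentials of $F/K$, with $h\,\Delta a$ corresponding to $\mu(h)\,da$. For $h\in F\otimes_KF$ put
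$$v(h)=\sup\Big\{\min_i\,[v(e_i)+v(e_i')]\ :\ h=\sum e_i\otimes e_i'\Big\}.$$
A *pair* $(\sigma,\sigma')$ consists of two value-preserving embeddings of $F$, agreeing on $K$, into a field with a real-valued valuation. We write $h^{\sigma\sigma'}=\sum\sigma(e_i)\sigma'(e_i')$.

The following lemma is a standard kind of consequence of graded reduction [17]. We include the argument.

**Lemma 3.** *$v(h)$ is the infimum of $v(h^{\sigma\sigma'})$ over all pairs.*

*Proof.* By the spectral radius formula [2, Theorem 1.3.1], the infimum equals $\lim v(h^k)/k$. It therefore suffices to prove $v(h^k)=kv(h)$.

Completing $K$ and $F$ does not change $v(h)$. Next replace them by their metric ultrapowers, which are spherically complete [5]. This does not change $v(h)$ either. Indeed, for $\varepsilon>0$ we can write $h=\sum e_i\otimes e_i'$ with the $e_i$ orthogonal up to $\varepsilon$, meaning that $v(\sum c_ie_i)\le\min v(c_ie_i)+\varepsilon$ for all $c_i\in K$. This inequality passes to the ultrapower. Over either field it places $v(h)$ within $\varepsilon$ of $\min[v(e_i)+v(e_i')]$; see [14, Chapters 3 and 4].

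Over a spherically complete field, finite-dimensional normed spaces have orthogonal bases. The graded ring of $F\otimes_KF$ is therefore $\operatorname{gr}F\otimes_{\operatorname{gr}K}\operatorname{gr}F$. As $\operatorname{gr}F$ is free over $\operatorname{gr}K$, this ring embeds in the corresponding tensor product of fraction fields. The latter is reduced because the characteristic is zero. Hence $v(h^k)=kv(h)$. ∎

**Lemma 4.** *Let $F=K(t_1,\dots,t_n)$ and $g\in\mathfrak j^2$. Suppose that $v(g^{\sigma\sigma'})\ge\ell+v(\sigma t-\sigma't)$ for every pair. Then for each $\ell'<\ell$ we can write $g=\sum h_j\Delta t_j$ with $\mu(h_j)=0$ and $v(h_j)>\ell'$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Adjoin indeterminates $\lambda=(\lambda_2,\dots,\lambda_n)$, giving a polynomial the least value of its coefficients. Put $x=t_1+\sum\lambda_jt_j$.

A pair for $F(\lambda)$ over $K(\lambda,x)$ restricts to a pair for $F$ over $K$. It also satisfies $v(\sigma t_1-\sigma't_1)\ge\min_{j\ge2}v(\sigma t_j-\sigma't_j)$. Thus the induction hypothesis applies over $K(\lambda,x)$. Lifting its conclusion to $F(\lambda)\otimes_{K(\lambda)}F(\lambda)$ gives
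$$g=h_1\Delta x+\sum_{j\ge2}h_j\Delta t_j,$$
with $\mu(h_j)=0$ and $v(h_j)>\ell'$ for $j\ge2$.

We can arrange that $\mu(h_1)=0$. Reduction modulo $\mathfrak j^2$ gives $\mu(h_1)\,dx=0$, which suffices if $x$ is transcendental over $K(\lambda)$. Otherwise, the divided difference of the minimal polynomial of $x$ annihilates $\Delta x$ and has nonzero image under $\mu$. Subtract a suitable multiple of it from $h_1$.

Clearing denominators, we obtain
$$(p\otimes p)\,g=H_1\Delta x+\sum_{j\ge2}H_j\Delta t_j\quad\text{in }(F\otimes_KF)[\lambda], \tag{2}$$
where $p\in F[\lambda]$, $v(p)=0$, and $\mu(H_j)=0$ for all $j$. The coefficients of $H_2,\dots,H_n$ have values at least some $\ell''\in(\ell',\ell]$.

Apply any pair for $F/K$ to the coefficients of (2). The image of $\Delta x$ has value exactly $r=v(\sigma t-\sigma't)$. If $r<\infty$, Gauss's lemma gives $v(H_1^{\sigma\sigma'})\ge\ell''$. If $r=\infty$, then $\sigma=\sigma'$ and $H_1^{\sigma\sigma'}=0$. By Lemma 3, the coefficients of $H_1$ also have values at least $\ell''$.

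Finally, substitute real numbers for $\lambda$ so that $v(p(\lambda))=0$, and divide (2) by $p(\lambda)\otimes p(\lambda)$. ∎

A semialgebraic function is *piecewise rational* if, off some algebraic hypersurface, it agrees at each point with one of finitely many rational functions. In Lemmas 5 and 6, $f$ is piecewise rational and has a Lipschitz gradient on an open box $U\supset T$.

We shall evaluate $f$ at points with coordinates in real closed extensions of $\mathbb R$, using the transfer principle [3]. An element of such a field is *finite* if its modulus is bounded by a real number. A valuation is *compatible* with the order if $0\le a\le b$ implies $v(a)\ge v(b)$. Part (a) below is a piecewise version of an observation of Kollár and Nowak [8].

**Lemma 5.** *Let $t$ be a point of $U$ over a real closed extension of $\mathbb R$, and put $F=\mathbb R(t)$.*

(a) *The elements $f(t)$ and $\partial_jf(t)$ lie in $F$, and $df(t)=\sum\partial_jf(t)\,dt_j$.*

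(b) *Suppose $t\in T$, and let $v$ be a compatible real-valued valuation on $F$. If $\sigma,\sigma'$ are value-preserving $\mathbb R$-embeddings into a common valued field and $r=v(\sigma t-\sigma't)$ is a positive real number, then*
$$v\big(\sigma'f(t)-\sigma f(t)-\sigma\nabla f(t)\cdot(\sigma't-\sigma t)\big)\ge2r.$$

*Proof.* (a) Adjoin successive infinitesimals $w_1,\dots,w_d$. The point $t+w$ lies on no hypersurface defined over $\mathbb R$, so $f(t+w)\in F(w)$. By continuity, this element is infinitely close to $f(t)$. An element of $F(w)$ bounded by an element of $F$ is infinitely close to an element of $F$. Hence $f(t)\in F$, and the same argument applies to $\partial_jf$.

For the differential identity, express $t$ by algebraic functions of a transcendence basis. The rational expression for $f(t)$ remains valid on an open set of values of that basis, and we can differentiate it.

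(b) Now give $F(w)$ the valuation $v(\sum c_\gamma w^\gamma)=\min[v(c_\gamma)+|\gamma|r]$. Declare a polynomial positive if $c_\gamma>0$ for the lexicographically last $\gamma$ attaining the minimum. This extends the order of $F$, and $v$ remains compatible.

Again $t+w\in U$, and $f(t+w)=R(t+w)$ for a real rational function $R$. Taylor's inequality gives
$$v\big(R(t+w)-f(t)-\nabla f(t)\cdot w\big)\ge2r.$$
Apply $\sigma$ with $w=Y-\sigma t$, and then $\sigma'$ with $w=Y-\sigma't$. Since $v(\sigma t-\sigma't)=r$, the two substitutions define the same valuation on rational functions of $Y$. Both send $R(t+w)$ to $R(Y)$. The difference of the two resulting affine functions thus has value at least $2r$. Its constant term, when expanded at $Y=\sigma't$, gives the assertion. ∎

Let $X=(X_1,\dots,X_d)$ be indeterminates. Let $\mathcal O_t$ be the ring of real rational functions of $X$ that are defined and finite at $t$. Call $a\in\mathcal O_t$ *balanced at $t$* if $\Delta a=0$ in $\mathcal O_t\otimes_{\mathbb R[X]}\mathcal O_t$. Equivalently, $\Delta a$ is a combination of the $\Delta X_j$ in $\mathcal O_t\otimes_{\mathbb R}\mathcal O_t$.

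The balanced functions form a ring containing $\mathbb R[X]$. They also obey the rule
$$a,b,c\text{ balanced and }b/a,\ c/a\in\mathcal O_t\quad\Longrightarrow\quad bc/a\text{ balanced}, \tag{3}$$
because $(bc/a)\otimes1=(b/a)\otimes c=b\otimes(c/a)=1\otimes(bc/a)$.

**Lemma 6.** *For each point $t$ of $T$ over a real closed extension of $\mathbb R$, there is a function $a$, balanced at $t$, with $a(t)=f(t)$ and $\nabla a(t)=\nabla f(t)$.*

*Proof.* We use induction on the transcendence degree of $F=\mathbb R(t)$. If $F=\mathbb R$, an affine function will do. Otherwise we construct $a$ as a sum $a_1+a_2+a_3$. The first term comes from the induction, the second removes a quadratic term, and the third is supplied by Lemma 4.

*The first term.* The convex subrings of the real closure of $F$ form a finite chain. The largest proper one is the ring of a compatible real-valued valuation $v$.

Let $\bar t$ be the residue of $t$ and put $F_0=\mathbb R(\bar t)$. Number the coordinates so that the residues of $\zeta=(t_1,\dots,t_e)$ form a transcendence basis of $F_0$. A maximal subfield of the valuation ring containing $\mathbb R(\zeta)$ is a copy of the residue field. We identify residues with elements of this subfield, so that $\bar t_l=t_l$ for $l\le e$.

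Since $v$ is nontrivial, $e$ is less than the transcendence degree of $F$. By induction there is a function $a_1$, balanced at $\bar t$, such that $f_1=f-a_1$ and its gradient vanish at $\bar t$. As $\mathcal O_{\bar t}\subset\mathcal O_t$, it is also balanced at $t$.

*The second term.* For $1\le i\le m=d-e$, obtain $q_i\in\mathbb R[X_1,\dots,X_e,X_{e+i}]$ by clearing denominators in the minimal polynomial of $\bar t_{e+i}$ over $\mathbb R(\zeta)$. Then $\kappa_i=\partial_{e+i}q_i(\bar t)\ne0$, so $(X_1,\dots,X_e,q_1,\dots,q_m)$ are local coordinates at $\bar t$.

Number the $q_i$ so that $\tau=q_1(t)$ has the largest modulus. Then $\tau\ne0$, and we normalize $v(\tau)=1$. We write $O(\tau^k)$ for an element of value at least $k$.

The functions $z_i=q_i/q_1$ belong to $\mathcal O_t$. Let $\bar z_i$ be the residue of $z_i(t)$, and put $F_1=F_0(\bar z)$. Define $t^\circ\in F_1[\tau]^d$ by
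$$t^\circ_l=t_l\quad(l\le e),\qquad t^\circ_{e+i}=\bar t_{e+i}+\tau\bar z_i/\kappa_i.$$
Then $v(t-t^\circ)>1$ and $q_i(t^\circ)=\tau\bar z_i+O(\tau^2)$.

The gradient of $f$ is Lipschitz and $a_1$ has no pole at $\bar t$. Hence $|f_1(t^\circ)|\le L\tau^2$ and $\|\nabla f_1(t^\circ)\|\le L|\tau|$ for some $L\in F_0$. By Lemma 5(a), in the new coordinates,
$$f_1(t^\circ)=\beta\tau^2+O(\tau^3),\quad \frac{\partial f_1}{\partial q_i}(t^\circ)=\psi_i\tau+O(\tau^2),\quad \frac{\partial f_1}{\partial X_l}(t^\circ)=\chi_l\tau+O(\tau^2),$$
with $\beta,\psi_i,\chi_l\in F_1$ and $|\beta|\le L+1$.

Apply the differential identity of Lemma 5(a) to $d/d\tau$, and to derivations of $F_1$ extended to annihilate $\tau$. Comparing leading coefficients gives
$$2\beta=\sum\psi_i\bar z_i,\qquad\chi_l=0,\qquad\delta\beta=\sum\psi_i\,\delta\bar z_i, \tag{4}$$
the last for every derivation $\delta$ of $F_1$ over $F_0$.

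It follows that some $S\in F_0(Z_2,\dots,Z_m)$ has value $\beta$ and gradient $(\psi_2,\dots,\psi_m)$ at $\bar z$. To see this, start with any $S$ having value $\beta$. By (4), the error in its gradient annihilates every $\delta\bar z$. It is therefore an $F_1$-linear combination of gradients of polynomials over $F_0$ that vanish at $\bar z$. Adding the corresponding multiples of these polynomials corrects it.

Write $S=S_1(\bar t,Z)/S_2(\bar t,Z)$ with real polynomials $S_1,S_2$ and $S_2(\bar t,\bar z)\ne0$. Put
$$a_2=q_1^2\,S_1(X,z)/S_2(X,z),\qquad f_2=f_1-a_2.$$
Differentiation and (4) give $f_2(t^\circ)=O(\tau^3)$ and $\nabla f_2(t^\circ)=O(\tau^2)$.

We check that $a_2$ is balanced. Repeated use of (3) shows that every element of $q_1\mathbb R[X,z]$ is balanced. Choose $G\in\mathbb R[X]$ with $G(\bar t)\ne0$ and $G(\bar t)L$ finite; a denominator of $L$ will do. By (3), $q_1^2/G$ is balanced. Finally,
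$$a_2=\frac{(q_1GS_1)\,(q_1^2/G)}{q_1S_2},$$
and both $GS_1/S_2$ and $q_1/(GS_2)$ are finite at $t$. So (3) applies once more.

In the Taylor series of $a_1+a_2$ at $t$, the coefficients of degree $k\ge2$ have values at least $2-k$. Indeed, those of $a_1$ have nonnegative values, as do the coefficients of $a_2/\tau^2$ expanded in $(X-t)/\tau$. For a displacement of value $r>1$, the first-order Taylor remainder of $a_1+a_2$ therefore has value at least $2r$, and the change in its gradient has value at least $r$.

The same estimates hold for $f$ between $t$ and $t^\circ$. Writing $\eta=f_2(t)$ and $\varphi=\nabla f_2(t)$, we conclude that for some $\varepsilon>0$
$$v(\eta)\ge2+2\varepsilon,\qquad v(\varphi)\ge1+\varepsilon. \tag{5}$$

*Division.* The elements $\zeta,\tau$ are algebraically independent. Put $K=\mathbb R(\zeta,\tau)$; its valuation ring is $\mathbb R[\zeta,\tau]_{(\tau)}$. By Lemma 5(a), the element
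$$g=\Delta\eta-\sum(\varphi_j\otimes1)\Delta t_j$$
of $F\otimes_KF$ belongs to $\mathfrak j^2$.

For any pair, with $r=v(\sigma t-\sigma't)$, we have $v(g^{\sigma\sigma'})\ge1+\varepsilon+r$. If $r\le1+\varepsilon$, this follows from (5). If $1+\varepsilon<r<\infty$, Lemma 5(b) and the Taylor estimate just given yield the stronger bound $2r$. If $r=\infty$, then $g^{\sigma\sigma'}=0$. Lemma 4 now gives $g=\sum h_j\Delta t_j$ with $\mu(h_j)=0$ and $v(h_j)>1$.

Let $V$ be the ring of finite elements of $F$, and let $\mathfrak m=\{y\in F:v(y)>0\}$, an ideal of $V$. In a term $y\otimes y'$ with $v(y)+v(y')>1$, we can move an integral power of $\tau$ across the tensor sign to make both values positive. Thus each $h_j$ lifts to $\mathfrak m\otimes_{\mathbb R}\mathfrak m$. Using these lifts, form
$$\tilde g=\Delta\eta-\sum(\varphi_j\otimes1+h_j)\Delta t_j\ \in\ V\otimes_{\mathbb R}V.$$

By (5), $\eta/\tau$ and $\varphi_j/\tau$ lie in $\mathfrak m$. Hence $\tilde g$ is congruent modulo $\Delta\tau$ to an element of $\mathfrak m\otimes_{\mathbb R}\mathfrak m$, and this element vanishes in $F\otimes_KF$. Since $\mathfrak m$ is flat over $\mathbb R[\zeta,\tau]_{(\tau)}$, the module $\mathfrak m\otimes_{\mathbb R[\zeta,\tau]}\mathfrak m$ embeds in $F\otimes_KF$. It follows that
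$$\tilde g=\sum k_l\Delta\zeta_l+k\,\Delta\tau\quad\text{in }V\otimes_{\mathbb R}V.$$
Passing to differentials over $\mathbb R$ gives $\sum\mu(k_l)\,d\zeta_l+\mu(k)\,d\tau=0$, so $\mu(k_l)=\mu(k)=0$. As $\zeta$ and $\tau$ are polynomials in $t$, we have obtained
$$\Delta\eta=\sum h_j'\Delta t_j\quad\text{in }V\otimes_{\mathbb R}V,\qquad\mu(h_j')=\varphi_j. \tag{6}$$

*The third term.* Evaluation at $t$ maps $\mathcal O_t$ onto $V$; let $\mathfrak p$ be its kernel. Lift $\eta$ to $a_0\in\mathcal O_t$, and lift $h_j'$ to $H_j$. By (6), the error $\Delta a_0-\sum H_j\Delta X_j$ lies in $\mathfrak p\otimes\mathcal O_t+\mathcal O_t\otimes\mathfrak p$.

Let $y\in\mathfrak p$ and $z=G_1/G_2\in\mathcal O_t$, with polynomials $G_1,G_2$ and $G_2(t)\ne0$. Then $y/G_2\in\mathfrak p$ and
$$y\otimes z-yz\otimes1=\big((y/G_2)\otimes1\big)\big[(1\otimes z)\Delta G_2-\Delta G_1\big].$$
By this identity and its mirror image, the error has the form $y\otimes1+1\otimes y'+\sum H_j'\Delta X_j$, with $y,y',\mu(H_j')\in\mathfrak p$. Applying $\mu$ gives $y'=-y$. Therefore $a_3=a_0-y$ satisfies
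$$\Delta a_3=\sum(H_j+H_j')\Delta X_j.$$
So $a_3$ is balanced, $a_3(t)=\eta$, and $\partial_ja_3=\mu(H_j+H_j')$ takes the value $\varphi_j$ at $t$. The function $a=a_1+a_2+a_3$ has the required properties. ∎

The main theorem now follows.

**Theorem 1.** *Let $T\subset\mathbb R^d$ be a compact box. Let $f$ be piecewise rational, with a Lipschitz gradient, on a neighborhood of $T$. Then $f$ agrees on $T$ with the optimal value of an everywhere regular family with affine data.*

*In particular, if a family is solvable on a neighborhood of $T$ and its optimal value has a Lipschitz gradient there, then that value is regularizable on $T$.*

*Proof.* Let $t$ and $a$ be as in Lemma 6, so that $1\otimes a-a\otimes1=0$ over $\mathbb R[X]$. Apply the equational criterion for the vanishing of a tensor [6, Lemma 6.4], using generators of $\mathcal O_t$ that include $a$ and $1$. It provides elements $x_2,\dots,x_n\in\mathcal O_t$, a row $u$ over $\mathcal O_t$, and polynomial columns $A^1,\dots,A^n,b$ such that
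$$A^1a+\sum_{i\ge2}A^ix_i=b,\qquad uA^1=1,\qquad uA^i=0\quad(i\ge2).$$
With $c=(1,0,\dots,0)$ and $\gamma=0$, this is a polynomial system representing $f$ at $t$ with a real bound.

The set on which a given system represents $f$ with a given bound is semialgebraic. We have shown that these sets cover $T$ over every real closed extension of $\mathbb R$. By compactness of the real spectrum in its constructible topology [3, Chapter 7], finitely many of them cover $T$. Lemmas 2 and 1(c) give the first assertion.

For the second, the optimal value of a solvable family is semialgebraic. In standard form it is attained at a basic solution, so it is piecewise rational by Cramer's rule. ∎

The proof used the Lipschitz gradient to gain one full power of $\tau$, which was then moved across a tensor sign. The next theorem shows that nothing less will do. We write $(s,t)$ for the two parameters.

**Theorem 2.** *Let $N\ge3$ be an integer. The problem*
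$$\min\ ty,\qquad(s^{2N}+t^{2N+2})\,y=s^{2N-1}t^2,\qquad y\in\mathbb R, \tag{7}$$
*is solvable for all $(s,t)$. The gradient of its optimal value $f_N$ is locally Hölder continuous with exponent $(N-2)/(N+1)$. No family whose value agrees with $f_N$ on a square $[0,\eta]^2$, $\eta>0$, has uniformly bounded optimal pairs there. In particular, no such family is regular at the origin.*

*Proof.* We have $f_N(0,0)=0$, and elsewhere
$$f_N(s,t)=\frac{s^{2N-1}t^3}{s^{2N}+t^{2N+2}}.$$
Thus $f_N(\lambda^{N+1}s,\lambda^Nt)=\lambda^{2N-1}f_N(s,t)$ for $\lambda>0$. Put $\rho=|s|^{1/(N+1)}+|t|^{1/N}$. Near the origin the gradient is of order $\rho^{N-2}$ and the Hessian is of order $\rho^{-3}$.

Take two points at distance $\delta$, and let $\rho$ be the larger of their two radii. If $\delta$ is less than a small fixed multiple of $\rho^{N+1}$, use the Hessian bound on the segment joining them. Otherwise use the gradient bound. In both cases the gradients differ by at most a constant times $\delta^{(N-2)/(N+1)}$.

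Suppose that a family with bounded optimal pairs exists. By Lemma 1(c), $f_N$ is the value on the square of a game with affine entries. Choose an irrational $\theta$ with
$$\frac{N+1}{N}<\theta<\frac{N}{N-1}.$$

By the theorem of Shapley and Snow [15], at each parameter value some square submatrix $M$ has probability vectors $x,u$ with $Mx=f_N\mathbf 1$ and $uM=f_N\mathbf 1^T$, given by rational cofactor formulas. One submatrix serves along a sequence of points $(t^\theta,t)$ with $t\downarrow0$. A nonzero polynomial cannot vanish along such a sequence, so these equations are identities of rational functions.

Let $M_1$ be the coefficient of $s$ in $M$. Evaluating $u(s',t)[M(s,t)-M(s',t)]x(s,t)$ gives
$$\frac{f_N(s,t)-f_N(s',t)}{s-s'}=u(s',t)\,M_1\,x(s,t). \tag{8}$$

Assign the weights $\theta,\theta,1$ to $s,s',t$. We compare the two sides of (8) in the integral domain of Laurent series that have finitely many terms below each weight. Since $\theta$ is irrational, a nonzero polynomial in $(s,t)$, or in $(s',t)$, has a unique term of least weight and is invertible in this domain.

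The vector $x$ is bounded along our sequence, so each of its terms $s^it^j$ satisfies $i\theta+j\ge0$. For $i=N-1$ this forces $j\ge1-N$, because $(N-1)\theta<N$. The same holds for $u$. Hence on the right of (8), the monomial $(ss')^{N-1}$ occurs only with powers $t^j$ for which $j\ge2-2N$.

The expansion of $f_N$, however, begins with $s^{2N-1}t^{1-2N}$, and all later terms have higher degree in $s$. So the left side of (8) contains $(ss')^{N-1}t^{1-2N}$ with coefficient one, a contradiction.

Finally, a family regular at the origin has uniformly bounded optimal pairs near the origin, by Robinson's theorem. ∎

The exponent $(N-2)/(N+1)$ tends to one, and dummy parameters can be added. Theorem 1 therefore fails for every $d\ge2$ if the Lipschitz condition is replaced by any Hölder condition with exponent less than one.

## 2. REGULARIZATION FOR A ONE-ACTIVITY MODEL

For nonnegative parameters, (7) describes a firm with one activity, operated at level $y$. Its unit cost, yield, and required output all vanish at the origin. By Lemma 1, the cost function is regularizable exactly when some other model reproduces it with bounded activity levels and bounded shadow prices.

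Sometimes such a model is easy to find. For $s,t\ge0$, the problem of minimizing $sy$ subject to $(s+t)y=t$ is singular at the origin and has value $st/(s+t)$. The same value results from dividing one unit of time between two stages of production:
$$\max\ z,\qquad z\le sx_1,\quad z\le tx_2,\quad x_1+x_2=1,\quad x_1,x_2\ge0.$$
This problem is regular everywhere. Its value is not differentiable at the origin, so the hypothesis of Theorem 1, although sharp, is not necessary.

In general, unbounded prices in the original model do not reveal whether its singularity is artificial. The shadow price in (7) is $t/(s^{2N}+t^{2N+2})$. Theorem 2 says that every model with the same cost has unbounded levels or prices near the origin.

Now change the unit cost in (7) from $t$ to $t^2$. The problem is still singular at the origin, and its shadow price is still unbounded. Its value, however, is $tf_N$, which has degree $3N-1$ under the scaling used above. The second derivatives of this function have degree at least $N-3\ge0$ and are therefore locally bounded. By Theorem 1, the modified model has a regular replacement on every compact box.

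## 3. CONCLUSION

For a solvable polynomial family, a Lipschitz gradient of the optimal value on a neighborhood of a compact box guarantees a stable family with the same value on the box. With two or more parameters, no smaller Hölder exponent gives this guarantee. Some singularities thus survive every polynomial reformulation even though the optimal value is continuously differentiable.

Theorem 1 has two limitations. It preserves the optimal value but need not preserve the optimal solutions. Also, its proof passes through compactness and resolution of singularities, and gives no bound on the size of the new problem. It would be useful to know when a regular replacement can be made comparable in size to the original.
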